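\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\bm{W}}
\newcommand{\col}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{\mathrm{d}}}
\newcommand{\topr}{\xrightarrow{\mathrm{p}}}

\title{A Short Proof of Asymptotic Normality for the Triple/Debiased Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits inference on \emph{Conditional Average Treatment Effects} (CATEs) that are linear and sparse in high-dimensional covariates. \citet{Kato2024} proposed the weighted triple/debiased Lasso (WTDL) for this problem and stated that its studentized coordinates are asymptotically standard normal. We give a short proof whose only external tools are Bernstein's inequality and Lyapunov's central limit theorem. The statement as printed is false, so the proof also has to correct it. For weights that are independent of the sample and nondegenerate, we show under the original rate conditions that the statistic equals an asymptotically normal term plus an explicit drift. The drift vanishes for strongly bounded designs. For general sub-Gaussian designs, it vanishes when the product of the nuisance errors is $o_P((n\log n)^{-1/2})$. Counterexamples show that the logarithm is sharp and that the conditions on the weights cannot be dropped.
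\end{abstract}

\section{Introduction}
The effect of a treatment often varies with many recorded characteristics, and one would like a confidence interval for the contribution of each. This study concerns a setting in which the CATE is a sparse linear function of the covariates, while the outcome regression for each treatment may be complicated.

For this setting, \citet{Kato2024} constructs the WTDL estimator in three steps: (i) form doubly robust (DR) pseudo-outcomes with cross-fitting; (ii) regress them on the covariates by an inverse-variance weighted Lasso; and (iii) remove the regularization bias by nodewise regression. The main result of that paper, Theorem~4.11, is the asymptotic normality of each studentized coordinate. Its argument combines an oracle inequality with a remainder term, a restricted eigenvalue theorem for random matrices \citep{Zhou2009}, the precision matrix rates in Theorem~2.4 of \citet{vandeGeer2014}, and an empirical process decomposition.

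Our proof avoids these four components for three reasons.
\begin{enumerate}
\item Studentization cancels the normalization of the estimated precision matrix. Only one residual vector $z$ remains.
\item The sparsity conditions are strong enough that entrywise concentration of the Gram matrix suffices. One deterministic inequality then handles both Lasso regressions.
\item The vector $z$ depends only on the covariates. One conditional variance bound therefore replaces $z$ and the pseudo-outcomes by their oracle versions simultaneously.
\end{enumerate}

The printed theorem is false, and we prove it with two corrections. The first concerns the weights. We require them to be independent of the sample, which is the natural reading of the original assumption that the weighted rows are i.i.d., and we require the estimated variance to stay away from zero. The second concerns the nuisance estimators. For unbounded designs, their product rate must improve by a factor $\sqrt{\log n}$. Proposition~\ref{prop:sharp} shows that the conclusion fails if any of these requirements is removed. The estimator and the sparsity conditions are unchanged.

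\textbf{Organization.} Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:tdl} recalls the estimator. Section~\ref{sec:theory} derives the theorem from three lemmas, proved in Appendices~\ref{app:bias}--\ref{app:noise}, and then discusses sharpness. Section~\ref{sec:related} reviews earlier work.

\section{Problem Setting}
\label{sec:problem}
This section describes the data and the target. The distribution and the dimension $p\ge2$ may depend on the sample size $n$. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Potential Outcomes and Observations}
A unit has covariates $X\in\mathbb{R}^p$, a treatment $D\in\{0,1\}$, and potential outcomes $Y(0),Y(1)$. We observe $n$ i.i.d.\ copies $(Y_i,D_i,X_i)$ of $(Y,D,X)$, where $Y=Y(D)$.

\subsection{CATE}
Write $\mu_d(x)=\E[Y(d)\mid X=x]$ and $\pi_d(x)=\Prob(D=d\mid X=x)$. The CATE is $\mu_1-\mu_0$.

\begin{assumption}[Boundedness, unconfoundedness, and overlap]
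\label{asm:causal}
For $d\in\{0,1\}$, we have $|Y(d)|\le C$ and $\pi_d\ge1/C$. Given $X$, the pair $(Y(0),Y(1))$ is independent of $D$.
\end{assumption}

\paragraph{Notation.}
For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry. For functions of $X$, $\|\cdot\|_{L^2}$ is the $L^2$ norm under the law of $X$. The subscript $-j$ deletes coordinate or column $j$. We use the conditional Markov inequality in the following form: if $\E[|V|\mid\mathcal G]\le a$ for a $\mathcal G$-measurable $a$, then $V=O_P(a)$.

\section{TDL for the CATE Estimation}
\label{sec:tdl}
This section defines the estimator of \citet{Kato2024} and rewrites its studentized error.

\subsection{High-Dimensional Linear Model with Sparsity}
\begin{assumption}[Linear CATE]
\label{asm:linear}
We have $\mu_1(X)-\mu_0(X)=X^\top\beta_0$, where $\beta_0$ has at most $s_0$ nonzero entries and $s_0\ge1$.
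\end{assumption}

\subsection{Pseudo-Outcomes using Cross-Fitting}
The DR pseudo-outcome \citep{Bang2005} is
\[
Q(Y,D,X;\mu,\pi)=\sum_{d\in\{0,1\}}(2d-1)\left\{\mu_d(X)+\frac{\one[D=d]\,(Y-\mu_d(X))}{\pi_d(X)}\right\}.
\]
Let $\overline Q_i$ be its value for observation $i$ at the true $(\mu,\pi)$. Then $\E[\overline Q_i\mid X_i]=X_i^\top\beta_0$. We put $\sigma^2(x)=\mathrm{Var}(\overline Q_i\mid X_i=x)$.

Split the sample into a fixed number $m\ge2$ of equal folds $I_1,\dots,I_m$. Let $\mathcal T_\ell$ be the data outside $I_\ell$, and let $\widehat\mu_{\ell,d}$ and $\widehat\pi_{\ell,d}$ be estimators computed from $\mathcal T_\ell$. For $i\in I_\ell$, set $\widehat Q_i=Q(Y_i,D_i,X_i;\widehat\mu_\ell,\widehat\pi_\ell)$.

\subsection{Weighted Lasso and Debiasing}
Given an estimator $\widehat\sigma$ of $\sigma$, set $W_i=X_i/\widehat\sigma(X_i)$ and $R_i=\widehat Q_i/\widehat\sigma(X_i)$. Let $\W$ be the matrix with rows $W_i^\top$ and columns $\col_1,\dots,\col_p$, and let $\widehat\Sigma=\W^\top\W/n$. Fix a coordinate $j$, and compute
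\begin{align*}
\widehat\beta&\in\argmin_\beta\left\{\|R-\W\beta\|_2^2/n+2\lambda\|\beta\|_1\right\},\\
\widehat\gamma&\in\argmin_\gamma\left\{\|\col_j-\W_{-j}\gamma\|_2^2/n+2\lambda_j\|\gamma\|_1\right\}.
\end{align*}
Put $z=\col_j-\W_{-j}\widehat\gamma$ and $\widehat\tau^2=\|z\|_2^2/n+\lambda_j\|\widehat\gamma\|_1$. Row $j$ of the nodewise matrix $\widehat\Theta$ has $1/\widehat\tau^2$ in position $j$ and $-\widehat\gamma/\widehat\tau^2$ elsewhere. The WTDL estimator and its studentized error are\footnote{Where the formulas of \citet{Kato2024} contain misprints, we follow \citet{vandeGeer2014}, from which they are taken. This concerns the factor $2$ in the penalty, the definitions of the active set, of $\widehat\Sigma$ and of $\widehat\Theta$, and the position of the transpose in the variance.}
\[
\widehat b=\widehat\beta+\widehat\Theta\W^\top(R-\W\widehat\beta)/n,
\qquad
T_j=\frac{\sqrt n\,(\widehat b_j-\beta_{0,j})}{\sqrt{(\widehat\Theta\widehat\Sigma\widehat\Theta^\top)_{j,j}}}.
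\]

\subsection{An Identity for the Studentized Error}
Let $\epsilon=R-\W\beta_0$. The Karush--Kuhn--Tucker (KKT) conditions for $\widehat\gamma$ give $\|\W_{-j}^\top z\|_\infty\le n\lambda_j$ and $z^\top\col_j=n\widehat\tau^2$. By the definition of $\widehat\Theta$,
\[
\widehat b_j=\widehat\beta_j+\frac{z^\top(R-\W\widehat\beta)}{n\widehat\tau^2},
\qquad
(\widehat\Theta\widehat\Sigma\widehat\Theta^\top)_{j,j}=\frac{\|z\|_2^2}{n\widehat\tau^4}.
\]
Substituting $R-\W\widehat\beta=\epsilon-\W(\widehat\beta-\beta_0)$ cancels both $\widehat\beta_j-\beta_{0,j}$ and $\widehat\tau$. As in \citet{Zhang2014}, we obtain
\begin{equation}
\label{eq:identity}
T_j=\frac{z^\top\epsilon-z^\top\W_{-j}(\widehat\beta-\beta_0)_{-j}}{\|z\|_2},
\qquad
\big|z^\top\W_{-j}(\widehat\beta-\beta_0)_{-j}\big|\le n\lambda_j\|\widehat\beta-\beta_0\|_1.
\end{equation}

\section{Theoretical Properties}
\label{sec:theory}
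This section shows consistency and asymptotic normality. We begin with the remaining assumptions.

\begin{assumption}[Nuisance estimators]
\label{asm:nuisance}
For all $\ell$ and $d$, we have $|\widehat\mu_{\ell,d}|\le C$ and $1/C\le\widehat\pi_{\ell,d}\le1$. Both $\|\widehat\mu_{\ell,d}-\mu_d\|_{L^2}$ and $\|\widehat\pi_{\ell,d}-\pi_d\|_{L^2}$ are $o_P(1)$, and
\[
\rho_n:=\max_{\ell,d}\|\widehat\mu_{\ell,d}-\mu_d\|_{L^2}\,\|\widehat\pi_{\ell,d}-\pi_d\|_{L^2}=o_P(n^{-1/2}).
\]
\end{assumption}

\begin{assumption}[Weights]
\label{asm:weights}
The function $\widehat\sigma$ is independent of the sample; for example, it is fitted on auxiliary data. We condition on it and treat it as nonrandom. It satisfies $\widehat\sigma\ge1/C$ and $\widehat\sigma(X)-\sigma(X)\topr0$.
\end{assumption}

\begin{assumption}[Design and sparsity]
\label{asm:design}
We have $\E\exp((v^\top W_i)^2/C)\le C$ for all unit vectors $v$. The smallest eigenvalue of $\Sigma=\E[W_iW_i^\top]$ is at least a constant $\kappa>0$. Row $j$ of $\Sigma^{-1}$ has $s_j$ nonzero entries, and
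\[
s_0\log(p)/\sqrt n\to0,\qquad s_j\sqrt{\log(p)/n}\to0.
\]
The penalties $\lambda$ and $\lambda_j$ are nonrandom, of order $\sqrt{\log(p)/n}$, and at least $A\sqrt{\log(p)/n}$. Here $A$ is a sufficiently large constant that depends only on $C$, $\kappa$ and $m$.
\end{assumption}

These conditions correspond to those of \citet{Kato2024} as follows. Assumptions~\ref{asm:causal} and~\ref{asm:linear} follow from Assumptions~2.1--2.3 and~3.1 there, with the usual convention $s_0\ge1$. Assumption~\ref{asm:nuisance} is Assumption~4.4 there, together with the bounds on the estimators used in Appendix~C there. Assumption~\ref{asm:design} is the sub-Gaussian setting required by Lemma~4.10 there. In that setting, \citet{vandeGeer2014} set $K_0=1$, and the constant $A$ spells out their suitable choice of penalties. Assumption~\ref{asm:weights} is the first of our two corrections.

\paragraph{The population residual.}
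Let $\gamma$ be the population least squares coefficient of $W_{i,j}$ on $W_{i,-j}$. Put $\eta=\col_j-\W_{-j}\gamma$ and $\tau^2=\E\eta_i^2$. Row $j$ of $\Sigma^{-1}$ has entries $1/\tau^2$ and $-\gamma/\tau^2$, so $\gamma$ has at most $s_j$ nonzero entries. Moreover,
\[
\kappa(1+\|\gamma\|_2^2)\le\tau^2\le\Sigma_{j,j}\le C.
\]
Hence $\tau$ is bounded away from zero and infinity, and $\eta_i$ is sub-Gaussian with a bounded constant.

\paragraph{Bias and noise.}
Let $\mathcal F_\ell$ be generated by $\mathcal T_\ell$ and all of $X_1,\dots,X_n$. For $i\in I_\ell$, unconfoundedness gives
\begin{equation}
\label{eq:omega}
\omega_i:=\E[\epsilon_i\mid\mathcal F_\ell]
=\frac1{\widehat\sigma(X_i)}\sum_{d\in\{0,1\}}(2d-1)\big(\widehat\mu_{\ell,d}-\mu_d\big)(X_i)\left(1-\frac{\pi_d(X_i)}{\widehat\pi_{\ell,d}(X_i)}\right).
\end{equation}
The centered error is $\xi=\epsilon-\omega$, and the oracle error is $\overline\epsilon_i=(\overline Q_i-X_i^\top\beta_0)/\widehat\sigma(X_i)$. Since $|X_i^\top\beta_0|=|\mu_1(X_i)-\mu_0(X_i)|\le C$, the variables $\omega_i$, $\xi_i$ and $\overline\epsilon_i$ are all bounded by a constant.

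Finally, let $K_n\le\infty$ be the essential supremum of $\max\{\|W_i\|_\infty,|\eta_i|\}$, and put
\[
t_n=\min\{K_n,\sqrt{\log n}\}.
\]
The lemmas and the theorem below are stated under Assumptions~\ref{asm:causal}, \ref{asm:linear} and \ref{asm:nuisance}--\ref{asm:design}.

\subsection{Consistency of the Two Lasso Estimators}
The first lemma controls the bias of the pseudo-outcomes. Appendix~\ref{app:bias} contains its proof.

\begin{lemma}
\label{lem:bias}
With $U$ ranging over the $p+1$ vectors $\col_1,\dots,\col_p,\eta$,
\[
\max_U\frac1{\sqrt n}\sum_{i=1}^n|U_i\omega_i|=O_P(t_n\sqrt n\,\rho_n)+o_P(1).
\]
\end{lemma}

The second lemma contains all that we need about the two regressions. Appendix~\ref{app:lasso} contains its proof.

\begin{lemma}
\label{lem:lasso}
The quantities $\sqrt n\,\lambda_j\|\widehat\beta-\beta_0\|_1$, $\|\widehat\gamma-\gamma\|_1$ and $\|z-\eta\|_2/\sqrt n$ are all $o_P(1)$.
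\end{lemma}

\subsection{Asymptotic Normality}
The third lemma passes to the oracle score. Appendix~\ref{app:noise} contains its proof.

\begin{lemma}
\label{lem:noise}
We have $(z^\top\xi-\eta^\top\overline\epsilon)/\sqrt n=o_P(1)$.
\end{lemma}

\begin{theorem}[Asymptotic normality of the WTDL estimator]
\label{thm:main}
Let $G_j=\eta^\top\overline\epsilon/(\tau\sqrt n)$ and $B_j=z^\top\omega/\|z\|_2$. Then
\[
T_j=G_j+B_j+o_P(1),\qquad G_j\tod\mathcal N(0,1),\qquad B_j=O_P(t_n\sqrt n\,\rho_n)+o_P(1).
\]
Thus $T_j=G_j+o_P(1)$ if and only if $B_j=o_P(1)$, and in that case $T_j\tod\mathcal N(0,1)$. Each of the following conditions is sufficient:
\begin{enumerate}
\item[(i)] the design is strongly bounded, that is, $K_n=O(1)$;
\item[(ii)] $\rho_n=o_P((n\log n)^{-1/2})$;
\item[(iii)] $\|(\widehat\mu_{\ell,d}-\mu_d)(\widehat\pi_{\ell,d}-\pi_d)\|_{L^2}=o_P(n^{-1/2})$ for all $\ell$ and $d$.
\end{enumerate}
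\end{theorem}

\begin{proof}
The variables $\eta_i\overline\epsilon_i/\tau$ are i.i.d.\ and centered, with bounded third absolute moments. Their variance is $\E[\eta_i^2\sigma^2(X_i)/\widehat\sigma^2(X_i)]/\tau^2$. This tends to one by the Cauchy--Schwarz inequality, because $\E\eta_i^4\le C$ and $\sigma^2(X)/\widehat\sigma^2(X)$ is bounded and tends to one in probability. Lyapunov's theorem gives $G_j\tod\mathcal N(0,1)$.

Chebyshev's inequality gives $\|\eta\|_2^2/n=\tau^2+o_P(1)$, so $\|z\|_2/\sqrt n=\tau+o_P(1)$ by Lemma~\ref{lem:lasso}. Now insert $\epsilon=\xi+\omega$ in \eqref{eq:identity}. Lemmas~\ref{lem:lasso} and~\ref{lem:noise} yield
\[
T_j=\frac{z^\top\xi}{\|z\|_2}+B_j+o_P(1)=G_j+B_j+o_P(1).
\]

Since $z=\eta-\W_{-j}(\widehat\gamma-\gamma)$, we have $|z^\top\omega|\le(1+\|\widehat\gamma-\gamma\|_1)\max_U\sum_i|U_i\omega_i|$. Lemmas~\ref{lem:bias} and~\ref{lem:lasso} give the bound on $B_j$, which covers (i) and (ii). Under (iii), $|B_j|\le\|\omega\|_2=o_P(1)$ by \eqref{eq:omega} and Markov's inequality given $\mathcal T_\ell$.
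\end{proof}

\subsection{On the Convergence Rate Condition and the Weights}
The next proposition shows why both corrections are needed. Its proof, in Appendix~\ref{app:sharp}, plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
Let $p=n$, $m=2$ and $j=1$. For each of the following, there is a sequence of models with $\beta_0=0$ that satisfies Assumptions~\ref{asm:causal}, \ref{asm:linear} and~\ref{asm:nuisance} and has the stated properties.
\begin{enumerate}
\item[(a)] Assumptions~\ref{asm:weights} and~\ref{asm:design} hold and $\rho_n=\frac34(n\log n)^{-1/2}$, but $T_1\tod\mathcal N(1,1)$.
\item[(b)] The function $\widehat\sigma$ is computed from the sample and is uniformly consistent, and the rows $W_i$ are i.i.d.\ and satisfy Assumption~\ref{asm:design}, but $T_1\tod\mathcal N(1,1)$.
\item[(c)] The function $\widehat\sigma$ is cross-fitted and uniformly consistent, and $X/\sigma(X)$ is bounded and satisfies Assumption~\ref{asm:design}, but $T_1\topr-\infty$.
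\item[(d)] We have $\widehat\sigma=\sigma\to0$ and Assumption~\ref{asm:design} holds, but $\liminf_n\Prob(T_1=0)>0$.
\end{enumerate}
\end{proposition}

Examples (a), (b) and (d) satisfy the printed hypotheses of Theorem~4.11 in \citet{Kato2024}, including the product rate. Example (a) shows that $o_P$ cannot be replaced by $O_P$ in condition (ii). It also contradicts Lemma~4.9 there, which asserts that the $\ell_1$ distance between the feasible and oracle errors is $o_P(n^{-1/2})$; in the example, this distance diverges. Example (c) shows that cross-fitting consistent weights is not a substitute for Assumption~\ref{asm:weights}.

\section{Related Work}
\label{sec:related}
The debiased Lasso is due to \citet{Zhang2014}, \citet{vandeGeer2014} and \citet{Javanmard2014}, and the first two are the closest antecedents of our argument. Identity \eqref{eq:identity} is the studentized form of (5)--(6) in \citet{Zhang2014}, who also exploit the dependence of $z$ on the design alone. The cancellation of $\widehat\tau$ appears in Remark~2.1 of \citet{vandeGeer2014}.

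The other ingredients also have known sources. Lemma~\ref{lem:det} combines the cone argument of \citet{Bickel2009} with the entrywise perturbation argument of \citet{vandeGeer2009}. Bounding a cross-fitted term through its conditional variance is the device of \citet{Chernozhukov2018}. The product formula \eqref{eq:omega} is standard for DR pseudo-outcomes; see \citet{Kennedy2023}. Our contribution is to show that these elementary pieces suffice for the WTDL estimator, and to identify the drift and its sharp order.

Several studies treat neighboring problems. \citet{Semenova2021} and \citet{Fan2022} regress DR pseudo-outcomes on a low-dimensional set of covariates. \citet{Semenova2023} debias a high-dimensional CATE regression built from residualized outcomes and treatments, using a different estimator of the precision matrix. \citet{Nakamura2026} apply nodewise debiasing to factorial effect modifiers. \citet{Voltarelli2026} treat the ordinary debiased Lasso under weak moment conditions, using self-normalized concentration and a restricted eigenvalue theorem. \citet{ZhouZhang2026} point out that weights learned in-sample can bias an estimating equation, which is the mechanism behind example (b). They use cross-fitted weights in a different procedure. The triple Lasso of \citet{Chetverikov2026}, despite its name, is a different estimator based on second-order orthogonality.

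\section{Conclusion}
This study reduced the asymptotic normality of the WTDL estimator to an algebraic identity and three short estimates. The argument isolates a drift that the $L^2$ product rate alone does not remove. With independent and nondegenerate weights, the original conclusion holds at the original rate for strongly bounded designs. For general sub-Gaussian designs, it holds after a sharp correction by $\sqrt{\log n}$.

\appendix

\section{Proof of Lemma~\ref{lem:bias}}
\label{app:bias}
We first choose a level $t=O(t_n)$ such that $\E\exp((|U_i|-t)_+)\le1+1/n$ for every $U$. If $K_n\le\sqrt{\log n}$, take $t=K_n$. Otherwise, take a large constant multiple of $\sqrt{\log n}$. This works because, by sub-Gaussianity,
\[
\E\exp((|U_i|-t)_+)-1\le\big(\E e^{2|U_i|}\big)^{1/2}\,\Prob(|U_i|>t)^{1/2}\le Ce^{-t^2/C}.
\]
The rows are independent, so $\E\exp(\sum_i(|U_i|-t)_+)\le e$. Markov's inequality and a union bound give
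\[
\max_U\sum_i(|U_i|-t)_+\le\log(p+1)+O_P(1)=o_P(\sqrt n).
\]

For $i\in I_\ell$, \eqref{eq:omega} and the Cauchy--Schwarz inequality bound $\E[|\omega_i|\mid\mathcal T_\ell]$ by a $\mathcal T_\ell$-measurable quantity that is at most $C\rho_n$. Hence $\|\omega\|_1=O_P(n\rho_n)$. Summing $|U_i\omega_i|\le t|\omega_i|+C(|U_i|-t)_+$ over $i$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:lasso}}
\label{app:lasso}

\subsection{A Deterministic Inequality}
\begin{lemma}
\label{lem:det}
Let $y=Ma+u$, where $M$ has $n$ rows and $a$ is supported in a set $S$ of size $s$. Let $\Gamma$ be a symmetric matrix whose eigenvalues are at least $\kappa$. Suppose that
\[
s\,\|M^\top M/n-\Gamma\|_\infty\le\kappa/32,\qquad \|M^\top u\|_\infty/n\le\nu,
\]
and that either $\nu\le\lambda/2$ or $S$ contains every coordinate. Then every minimizer $\widehat a$ of $\|y-Ma'\|_2^2/n+2\lambda\|a'\|_1$ satisfies $\|\widehat a-a\|_1\le32s(\nu+\lambda)/\kappa$.
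\end{lemma}

\begin{proof}
Put $h=\widehat a-a$. The KKT conditions read $M^\top Mh/n=M^\top u/n-\lambda g$, where $\|g\|_\infty\le1$ and $g_kh_k=|h_k|$ for $k\notin S$. Multiplying by $h^\top$ gives
\[
0\le\|Mh\|_2^2/n\le(\nu+\lambda)\|h_S\|_1+(\nu-\lambda)\|h_{S^c}\|_1.
\]
In either case, $\|h\|_1\le4\|h_S\|_1\le4\sqrt s\,\|h\|_2$. Therefore
\[
\kappa\|h\|_1^2\le16s\,h^\top\Gamma h\le16s\,\|Mh\|_2^2/n+\tfrac\kappa2\|h\|_1^2\le16s(\nu+\lambda)\|h\|_1+\tfrac\kappa2\|h\|_1^2.\qedhere
\]
\end{proof}

\subsection{Application to the Two Regressions}
Bernstein's inequality \citep[Theorem~2.8.1]{Vershynin2018} states the following. If $V$ is a sum of at most $n$ independent centered variables whose sub-exponential norms are at most $C$, then
\[
\Prob(|V|\ge nx)\le2\exp(-cn\min\{x^2,x\}),
\]
where $c>0$ depends only on $C$. Put $r=\sqrt{\log(np)/n}$, which tends to zero. When $x$ is a large constant multiple of $r$, the bound is eventually at most $2(np)^{-3}$.

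Products of sub-Gaussian variables are sub-exponential. The inequality thus applies to the entries of $n(\widehat\Sigma-\Sigma)$ and of $\W_{-j}^\top\eta$. Given $\mathcal T_\ell$, it also applies to $\sum_{i\in I_\ell}W_{i,k}\xi_i$. There are $O(p^2)$ such sums. In addition, Lemma~\ref{lem:bias} gives $\|\W^\top\omega\|_\infty/n=o_P(r)$. Hence, for a constant $K$ and with probability tending to one,
\begin{equation}
\label{eq:event}
\max\left\{\|\widehat\Sigma-\Sigma\|_\infty,\ \|\W_{-j}^\top\eta\|_\infty/n,\ \|\W^\top\epsilon\|_\infty/n\right\}\le Kr.
\end{equation}

We apply Lemma~\ref{lem:det} with $\nu=Kr$ to the two regressions
\[
R=\W\beta_0+\epsilon,\qquad \col_j=\W_{-j}\gamma+\eta,
\]
taking $\Gamma=\Sigma$ and $\Gamma=\Sigma_{-j,-j}$, respectively. If $p>n^{1/4}$, then $r\le\sqrt{5\log(p)/n}$. Thus $A\ge5K$ ensures $\nu\le\min\{\lambda,\lambda_j\}/2$, and we let $S$ be the support. If $p\le n^{1/4}$, we let $S$ contain every coordinate and replace $s_0$ and $s_j$ by $p$. In both cases,
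\[
\lambda+\lambda_j=O(r),\qquad s_0r^2\sqrt n\to0,\qquad (s_0+s_j)r\to0.
\]
So the lemma applies on the event \eqref{eq:event} for large $n$. It gives $\|\widehat\beta-\beta_0\|_1=O_P(s_0r)$ and $\|\widehat\gamma-\gamma\|_1=O_P(s_jr)$, which proves the first two claims. The third follows from
\[
\|z-\eta\|_2/\sqrt n\le\|\widehat\gamma-\gamma\|_1\max_k\widehat\Sigma_{k,k}^{1/2}=o_P(1). \tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}
Fix a fold, and put $\Delta_\ell=\sum_d(|\widehat\mu_{\ell,d}-\mu_d|+|\widehat\pi_{\ell,d}-\pi_d|)$. This function is bounded, and $\|\Delta_\ell\|_{L^2}=o_P(1)$. On the range allowed by our assumptions, $Q$ is Lipschitz in the nuisance values. Together with \eqref{eq:omega}, this gives $|\xi_i-\overline\epsilon_i|\le C\Delta_\ell(X_i)$ for $i\in I_\ell$.

Both $z$ and $\eta$ are functions of the covariates, so they are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the terms
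\[
z_i\xi_i-\eta_i\overline\epsilon_i=(z_i-\eta_i)\xi_i+\eta_i(\xi_i-\overline\epsilon_i),\qquad i\in I_\ell,
\]
are therefore independent and centered. Consequently,
\[
\E\left[\frac1n\Big(\sum_{i\in I_\ell}(z_i\xi_i-\eta_i\overline\epsilon_i)\Big)^2\,\middle|\,\mathcal F_\ell\right]
\le\frac Cn\|z-\eta\|_2^2+\frac Cn\sum_{i\in I_\ell}\eta_i^2\Delta_\ell^2(X_i).
\]
The first term on the right is $o_P(1)$ by Lemma~\ref{lem:lasso}. Given $\mathcal T_\ell$, the second has mean at most $C(\E\eta_i^4)^{1/2}\|\Delta_\ell^2\|_{L^2}=o_P(1)$. Markov's inequality and a sum over the $m$ folds complete the proof. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
In all four examples, $X$, $D$, $Y(0)$ and $Y(1)$ are independent, and $\pi_d=1/2$. In (a)--(c), each $Y(d)$ is uniform on $\{\pm1/2\}$. Then $\mu_d=0$, $\sigma=1$, and $\overline Q_i$ is a uniform sign independent of $X_i$. In (b)--(d), the nuisance estimators equal the true functions. Lemma~\ref{lem:det} with $S=\emptyset$ shows that a Lasso solution is zero whenever $\|M^\top y\|_\infty/n\le\lambda/2$.

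\paragraph{(a) The product rate.}
Let $X\sim\mathcal N(0,I_p)$ and $\widehat\sigma=1$. Define $t$ by $\Prob(X_{i,1}>t)=q:=3(n\log n)^{-1/2}$. In both folds, use
\[
\widehat\mu_0=0,\qquad\widehat\mu_1(x)=\one[x_1>t],\qquad\widehat\pi_1(x)=1-\widehat\pi_0(x)=\tfrac12+\tfrac14\one[x_1>t].
\]
Then $\rho_n=q/4$ and $\omega_i=\frac13\one[X_{i,1}>t]$. Since $\gamma=0$, \eqref{eq:event} gives $\widehat\gamma=0$ with probability tending to one. Thus
\[
B_1=\frac{1+o_P(1)}{3\sqrt n}\sum_iX_{i,1}\one[X_{i,1}>t].
\]
Let $\phi$ be the standard normal density. The sum divided by $3\sqrt n$ has vanishing variance. Its mean is $\sqrt n\,\phi(t)/3\sim\sqrt n\,tq/3$, which tends to one because $t\sim\sqrt{\log n}$. Theorem~\ref{thm:main} now gives $T_1\tod\mathcal N(1,1)$.

\paragraph{(b) In-sample weights.}
Let $X_{i,1}=1$, and let the other coordinates be independent standard normal variables. The $X_i$ are almost surely distinct. We may therefore set $\widehat\sigma^{-2}(X_i)=w_i:=1+\overline Q_i/\sqrt n$, and $\widehat\sigma=1$ elsewhere. The rows $W_i=\sqrt{w_i}X_i$ are i.i.d.\ and sub-Gaussian, with $\Sigma=I_p$.

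The only nonzero mean among the entries of $\W^\top\epsilon/n$ and $\W_{-1}^\top\col_1/n$ equals $n^{-1/2}$. By Bernstein's inequality, $\widehat\beta=0$ and $\widehat\gamma=0$ with probability tending to one. On this event, \eqref{eq:identity} gives
\[
T_1=\frac{\sum_iw_i\overline Q_i}{(\sum_iw_i)^{1/2}}=\frac{\sum_i\overline Q_i+\sqrt n}{(\sum_iw_i)^{1/2}},
\]
which converges in distribution to $\mathcal N(1,1)$.

\paragraph{(c) Cross-fitted weights.}
Let $X_{i,1}=1$, and let the other coordinates be independent uniform signs. Put
\[
H_n=\max_{k\ge2}\frac1{\sqrt n}\sum_{i\in I_1}X_{i,k}\overline Q_i,
\]
and let $k_*$ attain the maximum. The $p-1$ normalized sums are i.i.d.\ and asymptotically normal, so $H_n\topr\infty$. Choose a deterministic $\delta=\delta_n\to0$ such that $\delta H_n\topr\infty$. Use the weights $w_i=\widehat\sigma^{-2}(X_i)$ given by $w_i=1$ on $I_1$ and $w_i=1+2\delta X_{i,k_*}$ on $I_2$. These weights are cross-fitted and uniformly consistent.

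Let $e_k$ denote the coordinate vectors, and put $\Gamma=I_p+\delta(e_1e_{k_*}^\top+e_{k_*}e_1^\top)$. Apply Bernstein's inequality to the first fold, and to the second fold given the first. With probability tending to one, $\|\widehat\Sigma-\Gamma\|_\infty$ and $\|\W^\top\epsilon\|_\infty/n$ are at most $Kr$. In particular, $\widehat\beta=0$.

Put $v=e_1-\delta e_{k_*}$. Since $\Gamma v=(1-\delta^2)e_1$, we have $\|\W_{-1}^\top\W v\|_\infty/n\le2Kr$. Lemma~\ref{lem:det} with $s=1$ gives $\|\widehat\gamma-\delta e_{k_*}\|_1=O_P(r)$. Hence $\|z\|_2^2/n\topr1$, and
\[
\frac{z^\top\epsilon}{\sqrt n}=\frac1{\sqrt n}\sum_iw_i(1-\delta X_{i,k_*})\overline Q_i+O_P(\sqrt n\,r^2)=-\delta H_n+O_P(1).
\]
The last step uses that the sum over $I_2$ is centered given the first fold. By \eqref{eq:identity}, $T_1\topr-\infty$.

\paragraph{(d) Degenerate variance.}
Let each $Y(d)$ take the values $\pm1/2$ with probability $1/(2n)$ each, and the value zero otherwise. Then $\sigma^2=1/n$. Take $\widehat\sigma=\sigma$ and $X\sim\mathcal N(0,I_p/n)$, so that $W_i\sim\mathcal N(0,I_p)$. With probability $(1-1/n)^n\to e^{-1}$, all observed outcomes are zero. On this event, $R=0$, $\widehat b=0$ and $T_1=0$. \qed

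\end{document}
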